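# On the Advantage of Posterior Sampling Over Noisy Sums in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Summary of main results

Tossou & Dimitrakakis (2018) asked whether a Bayesian deep learning algorithm can obtain differential privacy from its own sampling noise. We give such an algorithm, and we prove that its noise can do something that Gaussian noise added to sums cannot.

Theorem 1 shows that a Gauss–Newton posterior sampler is private for every network and every dataset. Theorem 2 shows that it solves $d$-dimensional linear regression from $\tilde O(d)$ samples, when the features are a mixture of two Gaussians, the condition number is at most $d^{24}$ and the label noise is small. Theorem 3, our main result, shows that the same problem takes $\tilde\Theta(d^{3/2})$ samples for every *noisy-sum learner* with a constant privacy budget. Such a learner sees the data only through sums of per-record statistics with added Gaussian noise, and pays for these sums by composition. The class includes DP-SGD with noise multiplier at least one, for any batch size, preconditioner and number of steps.

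Algorithm 1, noisy-sum learners and the regression problem $\mathcal R(d,\sigma)$ are defined in the Introduction. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 1 (Privacy without added noise).** *Run Algorithm 1 on any network for $T$ rounds, with $\nu$ degrees of freedom and leverage cap $\ell$, and release all its samples. Let $\gamma=e\ell\Lambda$, where $\Lambda$ is the algorithm's logarithmic parameter. The release is $(\alpha,\,2\alpha\nu T\gamma^2)$-Rényi differentially private for $1<\alpha\le 1/(2\gamma)$. In particular, for $\epsilon\le1$ and $\delta\le 1/e$, it is $(\epsilon,\delta)$-differentially private if*
$$6\gamma\max\Big\{\ln(1/\delta),\sqrt{\nu T\ln(1/\delta)}\Big\}\le\epsilon .$$

**Theorem 2 (Accuracy of the sampler).**

*(a) For any network, the step $v$ drawn in a round and that round's weighted Gauss–Newton objective $F$ satisfy $F(v)/\min F\sim 1+\chi^2_d/\chi^2_\nu$, with independent chi-square variables.*

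*(b) Let $d\ge C$, $\sigma\le 1/d$, $\epsilon\le 1$ and $\delta\le1/e$. With suitable parameters, one round of Algorithm 1 is $(\epsilon,\delta)$-differentially private and solves $\mathcal R(d,\sigma)$ whenever*
$$n\ge C\,(d+\ln n)\,\ln d\,\ln(1/\delta)/\epsilon .$$

**Theorem 3 (Noisy sums need $d^{3/2}$ samples).** *Let $d\ge C$, $\sigma\ge0$ and $0<\mu\le1$. Every noisy-sum learner with budget $\mu$ that solves $\mathcal R(d,\sigma)$ has*
$$n\ \ge\ \frac{c\,d^{3/2}}{\mu\ln^6 d}.$$
*For $\sigma\le1/d$ this is tight up to logarithms: some such learner succeeds whenever $n\ge C(d+\ln n)\sqrt{d\ln d}/\mu$.*

For example, take $\sigma\le 1/d$, $\epsilon=1$ and $\delta=d^{-10}$. The sampler needs $O(d\ln^2d)$ records, while a noisy-sum learner with $\mu\le 1$ needs $\Omega(d^{3/2}/\ln^6d)$.

## Introduction

A learner receives records $z_i=(x_i,y_i)$, $i\le n$, and fits a real-valued model $f_w(x)$ with $w\in\mathbb R^d$. The usual way to make it private is to add Gaussian noise to each sum of gradients or sufficient statistics that it uses.

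**Noisy-sum learners.** Such a learner runs for a fixed but arbitrary number of rounds. In round $t$ it uses its earlier answers and its own coins to choose a rate $q_t\in[0,1]$ and maps $\phi_{t,1},\dots,\phi_{t,n}$ from records to the unit ball of a finite-dimensional Euclidean space. It receives
$$\sum_{i}b_{t,i}\,\phi_{t,i}(z_i)+\mathcal N(0,I),$$
where the $b_{t,i}$ are hidden independent Bernoulli$(q_t)$ variables. It has no other access to the data, and its computation is unrestricted. It has *budget* $\mu$ if $\sum_tq_t^2\|\phi_{t,i}(z)\|^2\le\mu^2$ for every $i$, every record $z$ and every run.

DP-SGD (Abadi et al., 2016) with $T$ steps, sampling rate $q$ and noise multiplier $\varsigma\ge1$ has budget $\mu=q\sqrt T/\varsigma$. Its usual accounting gives $\epsilon$ of order $\mu\sqrt{\ln(1/\delta)}$. The definition also covers adaptive clipping, tree aggregation on a public batch schedule (Kairouz et al., 2021), perturbed sufficient statistics, and private variational methods built on noisy gradients (Jälkö et al., 2017; Jamoussi et al., 2026).

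**The regression problem.** In $\mathcal R(d,\sigma)$ the records are i.i.d. with
$$x\sim\tfrac12\mathcal N(0,\Sigma_1)+\tfrac12\mathcal N(0,\Sigma_2),\qquad y=\langle x,w^*\rangle+\sigma\xi,$$
where $\xi\sim\mathcal N(0,1)$ is independent of $x$. The matrices $\Sigma_1,\Sigma_2\succeq0$ and the vector $w^*$ are unknown. With $\Sigma=(\Sigma_1+\Sigma_2)/2$, they satisfy $d^{-24}I\preceq\Sigma\preceq I$ and $\|w^*\|_\Sigma\le1$. A learner *solves* the problem if, on every instance, it outputs $w$ with $\|w-w^*\|_\Sigma\le1/2$ with probability at least $2/3$. We have not optimized the exponent 24.

**Algorithm 1.** The parameters are a prior precision $\lambda>0$, a radius $R>0$, a leverage cap $\ell>0$ and a number $\nu\ge1$ of degrees of freedom. Put
$$\Lambda=\max\{2,\ln(R^2/(\lambda\ell))\},\qquad \kappa(u)=\min\{1,(\ell/u)^{1-1/\Lambda}\},\qquad \kappa(0)=1.$$
Start from a data-independent $w$ and repeat $T$ times:

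1. Let $g_i=(\nabla_wf_w(x_i),\,f_w(x_i)-y_i)\in\mathbb R^{d+1}$, scaled down to norm $R$ if it is longer.
2. Let $S$ be the positive definite solution of $S=\lambda I+\sum_i\kappa(g_i^\top S^{-1}g_i)\,g_ig_i^\top$. Put $F(v)=(v,1)^\top S\,(v,1)$ for $v\in\mathbb R^d$.
3. Draw $(v,\tau)\in\mathbb R^d\times(0,\infty)$ with density proportional to $\tau^{(d+\nu)/2-1}e^{-\tau F(v)/2}$. Replace $w$ by $w+v$.

Step 3 samples the Normal–Gamma posterior of the network linearized at the previous sample. Exact Bayesian updating has $\nu\approx n$, and a smaller $\nu$ inflates the variance. Step 2 lowers the weight of records with high leverage. If no $g_i$ is scaled down and every leverage $g_i^\top(\lambda I+\sum_jg_jg_j^\top)^{-1}g_i$ is at most $\ell$, all weights equal one. Then $F$ is the ordinary damped Gauss–Newton objective, plus the constant $\lambda$.

Privacy through posterior sampling goes back to Dimitrakakis et al. (2014) and Wang et al. (2015). Tossou & Dimitrakakis (2018) and Ou et al. (2024) study Gaussian Thompson Sampling. There the variances are determined by the public actions, so each sample is itself a noisy sum. Bertazzi et al. (2025) study Markov chain samplers, and Maciazek (2026) studies Gaussian processes. Our linearization follows Khan et al. (2019), and our weights are a variant of Lewis weights (Cohen & Peng, 2015).

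The closest work is that of Brown et al. (2024). They obtain private linear regression from $\tilde O(d)$ samples at any condition number, even with constant label noise. Their method filters outliers, runs a noisy test and draws a Gaussian with data-dependent covariance. So the rate in Theorem 2(b) is not new. What Algorithm 1 adds is a guarantee for any network, with no test and no randomness beyond the posterior draw.

Brown et al. observe that earlier efficient methods need either $d^{3/2}$ samples or a polynomial in the condition number. Theorem 3 shows that, at condition number $d^{24}$, no method based on noisy sums avoids $d^{3/2}$. To our knowledge no such lower bound was known. The $d^{3/2}$ bound for private spectral covariance estimation (Kamath et al., 2022) holds for all private algorithms, so it cannot give this separation. Known separations for distributed models (Cheu & Ullman, 2021) concern discrete problems such as selection and parity learning.

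Our proof uses the idea of McGregor et al. (2010) that privacy limits the information in a two-party protocol. Lemma 2 is a form of the Gap-Hamming lower bound (Chakrabarti & Regev, 2012; Hadar et al., 2019), for which we give a direct proof. Lemma 4 uses the geometric shifts of Newman (1964) to count eigenvalues with one linear system.

Two datasets are neighbors if one is obtained from the other by adding a record. We use Rényi differential privacy as in Mironov (2017). It composes additively, and $(\alpha,\rho)$-Rényi privacy implies $(\rho+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-differential privacy.

## Results

**Lemma 1 (Stability).** *Step 2 has a unique solution. If adding a record changes it from $S$ to $S'$, then $S\preceq S'$ and $\operatorname{tr}(I-S'^{-1}S)\le\gamma$.*

*Proof.* Let $\Phi(S)$ be the right side of the equation in Step 2. The map $\Phi$ preserves the semidefinite order, and $\Phi(tS)\preceq t^{1-1/\Lambda}\Phi(S)$ for $t\ge1$. It is therefore a contraction in the complete metric $\inf\{\ln t: S_1/t\preceq S_2\preceq tS_1\}$ on positive definite matrices. Its iterates converge geometrically to a unique fixed point. The map $\Phi'$ of the larger dataset satisfies $\Phi'(S)\succeq S$, so its iterates increase from $S$ to $S'$.

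Put $\psi(u)=u\kappa(u)$, $u_i=g_i^\top S^{-1}g_i$ and $u_i'=g_i^\top S'^{-1}g_i\le u_i$. Since $\psi(u)/u^{1/\Lambda}$ is nondecreasing, for $u_i>0$ we have
$$\psi(u_i)-\psi(u_i')\ge\psi(u_i)\big(1-(u_i'/u_i)^{1/\Lambda}\big)\ge\kappa(u_i)(u_i-u_i')/\Lambda .$$
Multiply each fixed-point equation by the inverse of its solution and take traces. This gives
$$d+1=\lambda\operatorname{tr}S^{-1}+\sum_i\psi(u_i)=\lambda\operatorname{tr}S'^{-1}+\sum_i\psi(u_i')+\psi(u'_{\rm new}),$$
where the sums run over the common records. Hence
$$\psi(u'_{\rm new})\ge\tfrac1\Lambda\operatorname{tr}\Big[(S^{-1}-S'^{-1})\Big(\lambda I+\sum_i\kappa(u_i)g_ig_i^\top\Big)\Big]=\tfrac1\Lambda\operatorname{tr}(I-S'^{-1}S).$$
Finally $u'_{\rm new}\le R^2/\lambda$, so $\psi(u'_{\rm new})\le\ell\,(R^2/(\lambda\ell))^{1/\Lambda}\le e\ell$. ∎

*Proof of Theorem 1.* Given the earlier samples, each $g_i$ depends only on record $i$, so Lemma 1 applies in every round.

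Let $S_{11}$ be the upper left $d\times d$ block of $S$, and let $\mathbf e$ be the last coordinate vector. Then $\min F=1/(\mathbf e^\top S^{-1}\mathbf e)=\det S/\det S_{11}$. The laws in Step 3 form an exponential family in $S$. Integrating out $v$ and then $\tau$ gives its log-partition function
$$\Psi(S)=-\tfrac12\ln\det S+\tfrac{\nu-1}2\ln(\mathbf e^\top S^{-1}\mathbf e)+\text{const}.$$

Put $S_\theta=S'-\theta(S'-S)$, $h(\theta)=\Psi(S_\theta)$ and $\Delta_\theta=S_\theta^{-1/2}(S'-S)S_\theta^{-1/2}$. By Lemma 1, the eigenvalues $\delta_j$ of $\Delta_0$ are nonnegative and sum to at most $\gamma$. For $\theta\le1/(2\gamma)$, the matrix $S_\theta$ is positive definite and $\Delta_\theta$ has eigenvalues $\delta_j/(1-\theta\delta_j)\le2\delta_j$. Let $\hat e$ be the unit vector along $S_\theta^{-1/2}\mathbf e$. Then
$$h''(\theta)=\tfrac12\|\Delta_\theta\|_F^2+\tfrac{\nu-1}2\big(2\|\Delta_\theta\hat e\|^2-(\hat e^\top\Delta_\theta\hat e)^2\big)\le4\nu\gamma^2 .$$

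For $\{\theta_0,\theta_1\}=\{0,1\}$, the order-$\alpha$ Rényi divergence of the law at $\theta_1$ from the law at $\theta_0$ is
$$\frac{h(\theta_0+\alpha(\theta_1-\theta_0))-\alpha h(\theta_1)+(\alpha-1)h(\theta_0)}{\alpha-1}\le2\alpha\nu\gamma^2 .$$
Composition over $T$ rounds proves the first claim.

For the second, take $\alpha=1+2\ln(1/\delta)/\epsilon\le3\ln(1/\delta)/\epsilon$. The hypothesis gives $\alpha\le1/(2\gamma)$ and $2\alpha\nu T\gamma^2\le\epsilon/6$. The conversion to $(\epsilon,\delta)$-privacy adds $\epsilon/2$. ∎

*Proof of Theorem 2.* (a) Write $F(v)=\min F+\|v-\bar v\|_{S_{11}}^2$. Then $\tau\min F\sim\chi^2_\nu$, and given $\tau$ we have $\tau\|v-\bar v\|^2_{S_{11}}\sim\chi_d^2$.

(b) The vectors $\tilde z_i=(\Sigma^{-1/2}x_i,\xi_i)$ are isotropic and sub-Gaussian with an absolute constant. Put $r=C(d+\ln n)$. Since $n\ge Cd$, standard concentration (Vershynin, 2018) gives, with probability at least $0.9$,
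$$\tfrac12I\preceq\tfrac1n\sum_i\tilde z_i\tilde z_i^\top\preceq2I,\qquad\max_i\|\tilde z_i\|^2\le r.\tag{1}$$

Take $f_w(x)=\langle w,x\rangle$ and start at $w=0$. Set $T=1$, $\nu=3$, $R^2=3r$, $\ell=2r/n$ and $\lambda=nd^{-26}$. Then $\Lambda=O(\ln d)$, and privacy follows from Theorem 1.

The vector $g_i=(x_i,-y_i)$ is the image of $\tilde z_i$ under a fixed linear map of norm at most $\sqrt3$. So on the event (1), no $g_i$ is scaled down and all leverages are at most $\ell$. Consequently
$$\min F\le F(w^*)\le2n\sigma^2+\lambda(d^{24}+1)\le4n/d^2,\qquad F(v)\ge\tfrac n2\|v-w^*\|_\Sigma^2 .$$
Since $\mathbb E[\chi_d^2/\chi_3^2]=d$, part (a) and Markov's inequality give $F(v)\le11d\min F$ with probability at least $0.9$. Thus $\|v-w^*\|_\Sigma^2\le88/d\le1/4$ with probability at least $0.8$. ∎

For the lower bound, we give two parties independent random symmetric matrices $X$ and $Y$. A regression solver lets them count the eigenvalues of $X+Y$ above a threshold (Lemma 4). This count is correlated with $\langle X,Y\rangle$, so they must reveal about $d^2$ nats (Lemma 2). Noisy sums reveal only about $n^2\mu^2/d$ nats (Lemma 3).

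Let $\mathrm{Sym}_m$ be the space of symmetric $m\times m$ matrices with the Frobenius inner product. We use three published facts.

**(F1)** (O'Rourke, 2010, extending Gustavsson, 2005.) Let $Z$ be standard Gaussian in $\mathrm{Sym}_m$, and let $\vartheta$ be the $\lfloor m/4\rfloor$-th largest eigenvalue of $Z/\sqrt{2m}$. There are numbers $t_m\to t_\infty\in(0,1)$ such that $(\vartheta-t_m)\,m/\sqrt{\ln m}$ converges in law to a Gaussian.

**(F2)** (The entropy form of the geometric Brascamp–Lieb inequality; Carlen & Cordero-Erausquin, 2009.) Let $X$ be a standard Gaussian vector, and let $\Pi_i$ be orthogonal projections with $\sum_i\Pi_i\preceq B\cdot\mathrm{Id}$. Then $\sum_iI(\Pi_iX;\mathcal T)\le B\,I(X;\mathcal T)$ for every random element $\mathcal T$.

**(F3)** (Davidson & Szarek, 2001; Edelman, 1988.) For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$. If $a=b$, the smallest is at most $s$ with probability at most $Cs\sqrt a$. A standard Gaussian in $\mathrm{Sym}_m$ has operator norm at most $2\sqrt m$, except with probability $2e^{-cm}$.

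**Lemma 2 (Inner products cost information).** *Let $X,Y$ be independent standard Gaussian vectors in $\mathbb R^D$ that are also independent given $\mathcal T$. Then*
$$\mathbb E\big[(\mathbb E[\langle X,Y\rangle\mid\mathcal T])^2\big]\le8\big(I(X;\mathcal T)+I(Y;\mathcal T)\big).$$

*Proof.* Assume the right side is finite. Let $\bar x,\bar y$ be the conditional means and $C_X,C_Y$ the conditional covariances. We have $\mathbb E\langle X,Y\rangle^2=\mathbb E\|X\|^2=\mathbb E\|Y\|^2=D$. By conditional independence,
$$\mathbb E\operatorname{tr}\big[(\bar x\bar x^\top+C_X-I)(\bar y\bar y^\top+C_Y-I)\big]=0 .$$
Expanding, and using $C_X,C_Y\succeq0$, gives
$$\mathbb E\langle\bar x,\bar y\rangle^2\le\mathbb E\big[\|\bar x\|^2+\|\bar y\|^2-\operatorname{tr}((C_X-I)(C_Y-I))\big].$$

Let $h(a)=a-1-\ln a\ge0$. We claim that $-(a-1)(b-1)\le4h(a)+4h(b)$ for all $a,b>0$. It suffices to treat $b<1<a$. There $h(b)\ge(1-b)^2/2$ and $h(a)\ge(a-1)^2/(2a)$. For $a\le2$ the claim follows from the arithmetic–geometric mean inequality. For $a>2$ it follows from $a-1\le4h(a)$.

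The squared inner products between two orthonormal bases form a doubly stochastic matrix. Applying the claim to pairs of eigenvalues therefore gives
$$-\operatorname{tr}((C_X-I)(C_Y-I))\le4\operatorname{tr}h(C_X)+4\operatorname{tr}h(C_Y).$$
Gaussians maximize entropy for a given covariance, so $I(X;\mathcal T)\ge\frac12\mathbb E[\|\bar x\|^2+\operatorname{tr}h(C_X)]$. The same holds for $Y$, and the lemma follows. ∎

The next lemma says that a noisy sum can reveal much about the whole dataset only by revealing much about individual records. The records may be arbitrarily dependent.

Let $V$ be a random element and let $V_1,\dots,V_n$ be functions of $V$. Let $\phi_i$ be a function of $V_i$ with values in a Euclidean unit ball, and fix $q\in[0,1]$. For $u\in[0,1]$ and $s>0$, put
$$O(u,s)=\sum_ib_i\phi_i+\mathcal N(0,sI),$$
with fresh independent $b_i\sim\mathrm{Bernoulli}(uq)$. Draw $U$ uniformly from $[0,1]$. Independently draw $\tilde s\in(0,1/2]$ with distribution function $W(s)=e^{4-2/s}$. The *extended answer* is
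$$\mathcal A=\big(U,\ \tilde s,\ O(1,\tilde s),\ O(U,\tilde s)\big),$$
where the last two entries are independent given $V,U,\tilde s$.

**Lemma 3 (Information in one noisy sum).** *With $\rho_i^2=q^2\,\mathbb E\|\phi_i\|^2$,*
$$I(V;\mathcal A)\le C\sum_i\Big(\rho_i^2+\rho_i\sqrt{I(V_i;\mathcal A)}\Big).$$

*Proof.* Fix $s$ and $u\in(0,1)$, and write $O=O(u,s)$. Let $P$ be the density of $O$ and $Q_i$ its density given $V_i$. These are Gaussian mixtures with bounded means, which justifies the differentiations below. Put
$$J_i(u,s)=\mathbb E\int Q_i\,\|\nabla\ln(Q_i/P)\|^2 .$$
De Bruijn's identity gives $\partial_sI(V_i;O)=-J_i(u,s)/2$.

Regard the probability $p$ that $b_i=1$ as a separate variable, evaluated at $p=uq$. We differentiate the two terms of $I(V;O)=I(V;O\mid V_i)+I(V_i;O)$ in $p$.

Call the first term $f(p)$. It is convex, because mutual information is convex in the channel. Given $V_i$, the shift $\phi_i$ is known, so $f(0)=f(1)=I(V;O,b_i\mid V_i)$. Hence
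$$f(1)-f(p)=I(V;b_i\mid O,V_i)\le I(b_i;O\mid V)\le\frac{p(1-p)\,\mathbb E\|\phi_i\|^2}{2s}.$$
By convexity, $f'(p)\le(f(1)-f(p))/(1-p)\le q\,\mathbb E\|\phi_i\|^2/(2s)$.

For the second term, let $G$ be the density of $O$ given $V_i$ and $b_i=0$, and put $G_\theta=G(\cdot-\theta\phi_i)$. Then $Q_i=(1-p)G_0+pG_1$, and
$$\partial_pI(V_i;O)=\mathbb E\int(G_1-G_0)\ln\frac{Q_i}P=\mathbb E\int_0^1\!\!\int G_\theta\Big\langle\phi_i,\nabla\ln\frac{Q_i}P\Big\rangle\,d\theta .$$
The density $G$ is a mixture of Gaussians with covariance $sI$. Data processing therefore gives $\int G_\theta^2/G_j\le e^{1/s}$ for $j=0,1$. By convexity, $\int G_\theta^2/Q_i\le e^{1/s}$. Cauchy–Schwarz now bounds the derivative by $e^{1/(2s)}\sqrt{\mathbb E\|\phi_i\|^2\,J_i(u,s)}$.

Summing over $i$ and multiplying by $q$ gives
$$\partial_uI(V;O(u,s))\le\sum_i\Big(\frac{\rho_i^2}{2s}+\rho_i\,e^{1/(2s)}\sqrt{J_i(u,s)}\Big).$$
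The right side is nonnegative, and $I(V;O(0,s))=0$. The two observations in $\mathcal A$ are conditionally independent, so their joint information is at most the sum of their informations. Thus
$$I(V;\mathcal A)\le2\sum_i\mathbb E\Big[\frac{\rho_i^2}{2\tilde s}+\rho_i\,e^{1/(2\tilde s)}\sqrt{J_i(U,\tilde s)}\Big].\tag{2}$$

On the other hand, de Bruijn's identity gives
$$I(V_i;\mathcal A)\ge I(V_i;O(U,\tilde s)\mid U,\tilde s)\ge\frac12\int_0^{1/2}W(s)\,\mathbb EJ_i(U,s)\,ds .$$
So, by Cauchy–Schwarz,
$$\mathbb E\Big[e^{1/(2\tilde s)}\sqrt{J_i(U,\tilde s)}\Big]\le\Big(\int_0^{1/2}\frac{W'(s)^2e^{1/s}}{W(s)}\,ds\Big)^{1/2}\sqrt{2I(V_i;\mathcal A)} .$$
The integrand equals $4s^{-4}e^{4-1/s}$, so the integral is finite. Also $\mathbb E[1/\tilde s]<\infty$. Substituting into (2) proves the lemma. ∎

We now build the hard instance. For an integer $m$, put $\eta=m^{-3}$. Let $a_1,\dots,a_L$ list the numbers $2^i\eta\le3$ with $i\ge0$, each repeated $\lceil15\ln m\rceil$ times. Then $L=\Theta(\ln^2m)$. Every $x\in[\eta,3]$ has one of these numbers in $[x/2,x]$, so
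$$\prod_{j=1}^L\frac{|x-a_j|}{x+a_j}\le m^{-15}\qquad\text{for all }x\in[\eta,3].\tag{3}$$
Take the largest $m$ with $(2L+1)m\le d$. Then $m=\Theta(d/\ln^2d)$. Put $k=\lfloor m/4\rfloor$ and $\Delta=(\ln m)/m$.

Draw independently:

- standard Gaussians $X,Y$ in $\mathrm{Sym}_m$;
- a threshold $\zeta$, uniform on $[t_m-\Delta,t_m+\Delta]$;
- a vector $\beta_0\sim\mathcal N(0,I_k)$.

Let $\vartheta$ be the $k$-th largest eigenvalue of $(X+Y)/(2\sqrt m)$, and let $\mathcal E=\{\vartheta>\zeta\}$. Consider the following equations in $v_0,\dots,v_L,u_1,\dots,u_L\in\mathbb R^m$. Here $1\le j\le L$, and $[v]_k$ denotes the first $k$ coordinates of $v$.
$$\tfrac{X}{2\sqrt m}(v_j-v_{j-1})-u_j=0,\tag{4}$$
$$\big(\tfrac{Y}{2\sqrt m}-\zeta I\big)(v_j-v_{j-1})+u_j+a_j(v_j+v_{j-1})=0,\tag{5}$$
$$[v_0]_k=\beta_0.\tag{6}$$
Add unused unknowns until there are $d$ of them. Then append homogeneous equations with independent $\mathcal N(0,m^{-2})$ coefficients until the system is square. Call the result $Aw=\beta$.

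**Lemma 4 (One linear system counts eigenvalues).** *With probability $1-O(1/m)$, we have $\|A\|\le m$, $\|\beta\|\le m$, and both of the following.*

1. *If $\mathcal E$ holds, then $\|A^{-1}\|\le m^{11}$.*
2. *If $\mathcal E$ fails, then no $w$ satisfies both $\|w\|\le m^{13}$ and $\|Aw-\beta\|\le m^{-5}$.*

*Proof.* Let $H=(X+Y)/(2\sqrt m)-\zeta I$. Let $P_+$ and $P_-$ project onto its positive and negative eigenspaces. Then $\mathcal E$ says that $\operatorname{rank}P_+\ge k$. Each statement below fails with probability $O(1/m)$.

(i) We have $\|X\|,\|Y\|\le2\sqrt m$ and $\|\beta\|\le m$, and the appended block has norm at most 1. This follows from (F3). It implies $\|H\|\le3$ and $\|A\|\le m$.

(ii) $H$ has no eigenvalue in $[-\eta,\eta]$. Over the choice of $\zeta$, this fails with probability at most $m\eta/\Delta$.

(iii) On the span of the top $k$ eigenvectors of $H$, the map $v\mapsto[v]_k$ has least singular value at least $m^{-3}$. Indeed, this span is distributed as the range of an $m\times k$ Gaussian matrix. By (F3), that matrix has norm at most $m$, and its top square block has least singular value at least $m^{-2}$.

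(iv) If the equations (4)–(6) are linearly independent, the appended block has least singular value at least $m^{-3}$ on their kernel. Its restriction to the kernel is a square Gaussian matrix divided by $m$, so (F3) applies.

(v) If $\mathcal E$ fails, $\beta_0$ is at distance at least $1/m$ from the proper subspace $\{[P_+v]_k:v\in\mathbb R^m\}$. This holds because $\beta_0$ is independent of $H$.

Assume (i)–(v). Give (4) and (5) arbitrary right sides, and let $e_j$ be their sum. Adding the two equations gives
$$(H+a_jI)v_j-(H-a_jI)v_{j-1}=e_j .$$
Along an eigenvector with eigenvalue $x>0$, or $-x<0$, this reads respectively
$$v_j=\frac{(x-a_j)v_{j-1}+e_j}{x+a_j},\qquad v_{j-1}=\frac{(x-a_j)v_j+e_j}{x+a_j}.\tag{7}$$
In both recursions the previous value is multiplied by at most 1 in absolute value, and $e_j$ by at most $m^3$.

Suppose $\mathcal E$ holds, and take any right side of norm at most 1. Solve the negative part backwards from $P_-v_L=0$. This gives $\|P_-v_j\|\le2Lm^3$. By (iii), we can choose $P_+v_0$ of norm at most $m^3(1+2Lm^3)$ so that $[v_0]_k$ has the required value. Solve the positive part forwards, and read each $u_j$ from (4). This solves (4)–(6) with norm at most $m^7$, so these equations are independent. By (iv), a correction from their kernel of norm at most $m^3(1+m^7)$ satisfies the appended equations. Hence $\|A^{-1}\|\le m^{11}$.

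Suppose $\mathcal E$ fails and $w$ satisfies both inequalities in claim 2. By (3) and (7),
$$\|P_-v_0\|\le m^{-15}m^{13}+2Lm^3m^{-5}=(1+2L)m^{-2}.$$
Then $\|\beta_0-[P_+v_0]_k\|\le m^{-5}+(1+2L)m^{-2}<1/m$, which contradicts (v). ∎

*Proof of Theorem 3.* Suppose a noisy-sum learner with budget $\mu\le1$ solves $\mathcal R(d,\sigma)$ from $n$ records.

*Step 1: a protocol.* Party 1 knows $X$, and party 2 knows $Y$. The other variables defining $A$ and $\beta$ are public. Party 1 therefore knows the rows $A_1$ in (4), and party 2 knows the remaining rows $A_2$.

The parties keep a public vector $w$ and a public bound $\omega\ge\|\beta-Aw\|$. They start with $w=0$ and $\omega=\|\beta\|$. Write $r_1,r_2$ for the two blocks of the residual $\beta-Aw$. They run the learner $K=\lceil40\ln m\rceil$ times.

For each record of each run, public coins supply a uniform side $s\in\{1,2\}$, a standard Gaussian vector $g$ and a standard Gaussian number $\xi$. Party $s$ holds the record
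$$x=\sqrt2\,A_s^\top g/m,\qquad y=\sqrt2\,\langle g,r_s\rangle/\omega+\sigma\x i .$$
Here $\sigma\x i$ is the label noise $\sigma\xi$.

To answer a query, each party publishes the extended answer for its own records. The learner is given the sum of the two entries $O(1,\tilde s)$, plus Gaussian noise that brings the total variance to 1. This has exactly the law that its query requires.

When the learner outputs $\hat w$, each party publishes one bit. The bit says whether its block of the residual at $w+\omega\hat w/m$ has norm at most $\omega/2$. If both say yes, they move to that point and divide $\omega$ by $\sqrt2$. This preserves $\omega\ge\|\beta-Aw\|$.

Let $\hat{\mathcal E}$ be the event that $\omega\le m^{-5}$ and $\|w\|\le m^{13}$ at the end. Let $\mathcal T$ consist of all public variables, all messages, the extra noise and the learner's coins. Each message uses only one party's matrix and private coins, together with the earlier transcript. The likelihood of $\mathcal T$ therefore factorizes, and $X,Y$ are independent given $\mathcal T$.

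*Step 2: the protocol decides $\mathcal E$.* Assume the conclusions of Lemma 4. If $\mathcal E$ fails, then $\hat{\mathcal E}$ fails, whatever the learner does.

If $\mathcal E$ holds, every run is an instance of $\mathcal R(d,\sigma)$, with
$$\Sigma=A^\top A/m^2,\qquad w^*=mA^{-1}(\beta-Aw)/\omega .$$
Indeed, $m^{-24}I\preceq\Sigma\preceq I$ and $\|w^*\|_\Sigma=\|\beta-Aw\|/\omega\le1$. Success means $\|\beta-A(w+\omega\hat w/m)\|\le\omega/2$, so a successful step is accepted.

Each run succeeds with conditional probability at least $2/3$. By Azuma's inequality, at least $K/2$ runs succeed with probability $1-O(1/m)$. Then $\omega\le m2^{-K/4}\le m^{-5}$, and $\|w\|\le m^{11}(m+m^{-5})\le m^{13}$. So $\mathcal E$ and $\hat{\mathcal E}$ differ with probability $O(1/m)$.

*Step 3: deciding $\mathcal E$ takes much information.* Let $D=m(m+1)/2$, $Z=(X+Y)/\sqrt2$ and $Z'=(X-Y)/\sqrt2$. Then $Z,Z'$ are independent standard Gaussians, and $2\langle X,Y\rangle=\|Z\|_F^2-\|Z'\|_F^2$.

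Let $h$ be the distribution function of $\zeta$. The eigenvalue $\vartheta$ is a Lipschitz function of $Z$, homogeneous of degree one. Gaussian integration by parts and Euler's identity give
$$\mathbb E[\mathbf 1_{\mathcal E}\langle X,Y\rangle]=\tfrac12\mathbb E\big[h(\vartheta)(\|Z\|_F^2-D)\big]=\tfrac12\mathbb E[\vartheta h'(\vartheta)]\ge\frac{t_m-\Delta}{4\Delta}\,\mathbb P(|\vartheta-t_m|<\Delta).$$
By (F1), this is at least $cm/\ln m$. By Step 2 and Cauchy–Schwarz, replacing $\mathcal E$ by $\hat{\mathcal E}$ changes the left side by $O(\sqrt{D/m})=O(\sqrt m)$. Since $\hat{\mathcal E}$ is determined by $\mathcal T$, Lemma 2 gives
$$I(X;\mathcal T)+I(Y;\mathcal T)\ge c\,m^2/\ln^2m.\tag{8}$$

*Step 4: noisy sums give little information.* Condition on the public variables that define the system and the $nK$ records. They are independent of $(X,Y)$.

Given the transcript so far, record $i$ of party 1 depends on $X$ only through $XG_i$. Here $G_i$ is the $m\times L$ matrix formed by the blocks of its vector $g$. Let $P_i$ project onto the columns of $G_i$, and define
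$$\Pi_iM=M-(I-P_i)M(I-P_i).$$
This is an orthogonal projection on $\mathrm{Sym}_m$. It satisfies $(\Pi_iX)G_i=XG_i$ and $\|\Pi_iM\|_F^2\le2\|MP_i\|_F^2$. Hence (F2) applies with $B=2\|\sum_iP_i\|$.

By (F3), $P_i\preceq(4/m)G_iG_i^\top$ except with probability $2e^{-cm}$, and $\mathbb E\|\sum_iG_iG_i^\top\|\le C(m+nKL)$. Using $P_i\preceq I$ in the exceptional case, we get
$$\mathbb EB\le C(1+nKL/m).$$

Write $\mathcal I$ for $I(X;\mathcal T)$ under our conditioning. It is finite, because there are finitely many bounded sums and $\mathbb E[1/\tilde s]<\infty$. Only party 1's messages contribute to its chain-rule expansion, and the verification bits contribute at most $K$.

Apply Lemma 3 to each extended answer of party 1, conditionally on the past, with $V=X$ and $V_i=\Pi_iX$. The budget implies that the $\rho_i^2$, summed over all rounds and records, have expectation at most $nK\mu^2$. For each $i$, the expected conditional informations about $\Pi_iX$ sum to at most $I(\Pi_iX;\mathcal T)$. Cauchy–Schwarz and (F2) give
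$$\mathcal I\le K+CnK\mu^2+C\sqrt{nK\mu^2\sum_iI(\Pi_iX;\mathcal T)}\le K+CnK\mu^2+C\sqrt{nK\mu^2B\,\mathcal I}.$$
So $\mathcal I\le C(K+(1+B)nK\mu^2)$. The same argument applies to $Y$, using the blocks of $g$ that multiply (5). Averaging over the public variables,
$$I(X;\mathcal T)+I(Y;\mathcal T)\le C\Big(K+nK\mu^2+\frac{n^2K^2L\mu^2}m\Big).\tag{9}$$

If $nKL\le m$, the right side of (9) is $O(m)$, which contradicts (8). Otherwise (8) and (9) give
$$n^2\mu^2\ge\frac{c\,m^3}{K^2L\ln^2m}\ge\frac{c\,d^3}{\ln^{12}d}.$$
This is the lower bound.

*Step 5: tightness.* We use the recursive preconditioning of Kamath et al. (2019). Let $\hat C=\frac1n\sum_iz_iz_i^\top$. On the event (1), $\hat C\preceq6I$ and $z_iz_i^\top\preceq2r\hat C$.

Start from $N=6I$ and run $K'=\lceil40\ln d\rceil$ rounds with $q_t=1$. In each, query
$$\phi(z)=\frac{\mu}{2r\sqrt{K'}}\,N^{-1/2}zz^\top N^{-1/2}\,\mathbf 1\{z^\top N^{-1}z\le2r\}.$$
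The total budget is $\mu$. While $N\succeq\hat C$, no record is dropped. Rescaling the answer then gives an estimate $\tilde C$ of $\hat C$. By (F3) and the assumption on $n$, with probability at least $0.9$ every such estimate satisfies $-N/4\prec\tilde C-\hat C\prec N/4$.

Replace $N$ by $\tilde C+N/4$, stopping if this is not positive definite. The new matrix lies between $\hat C$ and $\hat C+N/2$. At the end,
$$\hat C\preceq N\preceq2\hat C+6\cdot2^{-K'}I .$$
Output the minimizer $w$ of $(w,-1)^\top N(w,-1)$. Comparing it with $w^*$ and using (1),
$$\tfrac12\|w-w^*\|_\Sigma^2\le4\sigma^2+6\cdot2^{-K'}(d^{24}+1)\le\tfrac18 .\qquad∎$$

## Conclusion

A Bayesian sampler can be private for any network through its posterior draws alone. On ill-conditioned linear regression with small label noise, it needs a factor $\tilde\Omega(\sqrt d)$ fewer records than any noisy-sum learner. The sampler uses a $d\times d$ preconditioner that it never releases. The proof of Theorem 3 shows that noisy sums must reveal nearly $d^2$ nats to do the same job.

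The results have limits. The separation is proved for linear models with a large polynomial condition number. Theorem 1 assumes that Step 2 is solved exactly, and the algorithm works with dense $(d+1)\times(d+1)$ matrices. Theorem 3 does not cover non-Gaussian noise, noise on statistics that are not sums, or privacy analyses that gain from hiding intermediate iterates. It remains open whether a sampler with a structured covariance, cheap enough for large networks, can keep a polynomial advantage.
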